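# The Fugacity Exponent of Oracle Skipping for Random Generation of Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent sets of a graph can be sampled exactly by running Glauber dynamics inside coupling from the past. Large sets require a large fugacity $\lambda$, and most events then have no effect. Oracle skipping, due to Varloot, Bušić and Bouillard, generates only the events that move the bounding chain. On a star, their expected number stays bounded as $\lambda$ grows.

We determine on which graphs this happens. For a fixed graph without isolated vertices and Huber's bounding chain, the expected number of events grows as an integer power of $\lambda$. The exponent is zero if and only if Karp–Sipser leaf removal deletes the whole graph.

We also find the smallest exponent that any bounding chain can achieve: it is the energy barrier of the graph minus one. Huber's chain achieves it on bipartite graphs, but can exceed it by $n/3$ on $n$-vertex graphs of maximum degree three.

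## 1 Introduction

A set of vertices of a graph is *independent* if it spans no edge. The hard-core model gives each independent set $I$ a probability proportional to $\lambda^{|I|}$. It describes lattice gases and random-access wireless networks, and it concentrates on the maximum independent sets as the fugacity $\lambda$ grows.

Exact samples can be obtained from Glauber dynamics by coupling from the past (CFTP) [18]. Coalescence is usually detected with the bounding chain of Huber [11] and of Häggström and Nelander [8]. For large $\lambda$, nearly all events leave this chain unchanged. Building on [17], Varloot, Bušić and Bouillard [19] showed how to skip these events without biasing the output. They proved that the resulting forward coupling time on a star is bounded as $\lambda\to\infty$. They also reported a similar insensitivity to $\lambda$ in simulations on Barabási–Albert graphs.

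This raises a question: **on which graphs does skipping remove the dependence on $\lambda$, and how much of it remains on the others?**

For a single trajectory, the dependence on $\lambda$ is well understood. Relaxation and hitting times are governed by energy barriers [10, 15, 9]. For monotone systems, which include the hard-core model on bipartite graphs, these estimates transfer to the coupling time [18]. They do not settle our question on general graphs, since neither a pair of coupled trajectories nor a bounding chain is reversible. Numerical work on other non-monotone systems shows that coalescence can be much slower than mixing, and its detection slower still [4, 16].

Our main contribution is Theorem 3. With Huber's chain, the expected number of events is bounded in $\lambda$ exactly when the leaf removal procedure of Karp and Sipser [12] deletes the whole graph. Otherwise it grows at least linearly. The criterion can be tested in linear time. It holds for every tree and fails for the Barabási–Albert graphs of [19], so the plateau observed there cannot persist.

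We then compare Huber's chain with all other bounding chains for the same dynamics. Theorem 1 shows, with no monotonicity assumption, that the time for all trajectories to coalesce is within a factor of the relaxation time that depends only on the number $n$ of vertices. Theorem 2 deduces the best possible exponent of $\lambda$ for every graph.

These results concern the dependence on $\lambda$ for a fixed graph without isolated vertices. The constant in Theorem 1 is doubly exponential in $n$. The constant in Theorem 3 is exponential in $n$, which we show to be necessary.

Section 2 introduces the chains and recalls two facts about hitting times. Section 3 defines the exponent, shows that it also governs the backward algorithm, and finds its optimal value. Section 4 studies Huber's chain, and Section 5 concludes.

## 2 Coupling From the Past

Throughout, $G=(V,E)$ is a simple graph with $n\ge2$ vertices, none of them isolated. We write $N(\cdot)$ for neighbourhoods, $\mathcal I$ for the family of independent sets, and $M=|\mathcal I|\le 2^n$. We assume $\lambda\ge1$. Asymptotic notation refers to $\lambda\to\infty$ with $G$ fixed.

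### 2.1 Glauber Dynamics

Each vertex $v$ has two events, or *letters*. The *removal* $r_v$ maps $I$ to $I-v$. The *addition* $a_v$ maps $I$ to $I+v$ if $N(v)\cap I=\emptyset$, and does nothing otherwise.

We let the letters arrive as independent Poisson processes, of rate $\lambda$ for each addition and rate $1$ for each removal. The resulting sequence of letters is that of the Gibbs sampler of [19]. Trajectories from all initial states read the same letters.

### 2.2 Bounding Chains

**Definition 1 (Bounding chain).** A *bounding chain* is an action $\circ$ of the letters on a family of subsets of $\mathcal I$ containing $\mathcal I$, such that $\mathcal S\circ a$ contains the image of $\mathcal S$ under $a$. The chain starts at $\mathcal I$, and *couples* when it reaches a singleton. A letter $a$ is *active* at $\mathcal S$ if $\mathcal S\circ a\ne\mathcal S$.

Let $T$ be the time at which the chain couples, $\tau$ the number of letters read up to that time, and $\tau^{\mathcal O}$ the number of active letters among them. All three are infinite if the chain never couples. Oracle skipping draws only active letters, so its coupling time is $\tau^{\mathcal O}$.

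We use two particular chains, marked by the subscripts $*$ and $H$.

In the *exact chain*, $\mathcal S\circ a$ is the image of $\mathcal S$ under $a$. Every bounding chain satisfies $T\ge T_*$.

A state of *Huber's chain* is a pair $B\subseteq U\subseteq V$ with $N(B)\cap U=\emptyset$. It represents $\{I\in\mathcal I:B\subseteq I\subseteq U\}$. The chain starts at $(\emptyset,V)$ and moves as follows:

- $r_v$ deletes $v$ from $B$ and from $U$;
- $a_v$ puts $v$ in $U$ if $N(v)\cap B=\emptyset$, and also puts it in $B$ if $N(v)\cap U=\emptyset$.

It has coupled when $B=U$. In the notation of [19], $D=U\setminus B$ and $C=V\setminus U$.

Both chains preserve inclusion and map singletons to singletons. Hence a word couples them as soon as some block of consecutive letters in it does.

### 2.3 Hitting Times

The first fact does not require reversibility.

**Property 1** ([6, Chapter 6, §3]). *Consider a continuous-time Markov chain with $s$ states and a target set accessible from every state. The mean hitting time from a given state is a ratio of two polynomials in the transition rates, with nonnegative coefficients and degree at most $s$. In particular, multiplying each rate by a factor in $[1/\kappa,\kappa]$ changes it by a factor of at most $\kappa^{2s}$.*

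Glauber dynamics is reversible for the weights $\mu(I)=\lambda^{|I|}$. Give each transition the conductance $\mu(I)q(I,J)$, where $q$ denotes the rates. Write $\mathcal R$ for effective resistance, and $t_{\rm hit}(Z)$ for the largest mean hitting time of the state $Z$.

The expected time spent at $J$ before hitting $Z$ is largest when the chain starts at $J$, and then equals $\mu(J)\mathcal R(J,Z)$ [2]. As for any reversible chain, it follows that
$$t_{\rm hit}(Z)\le\sum_J\mu(J)\,\mathcal R(J,Z).\tag{1}$$

A *$k$-path* from $J$ is a sequence of independent sets starting at $J$, each obtained from the previous one by adding or removing a vertex, and all of size at least $|J|-k$.

**Property 2.** *On any graph, if every independent set has a $k$-path to $Z$ with at most $\ell$ steps, then $t_{\rm hit}(Z)\le M\ell\lambda^{k-1}$.*

*Proof.* The conductance of a transition is the weight of its larger endpoint. On a $k$-path from $J$, this is at least $\lambda^{|J|-k+1}$. Thus $\mu(J)\mathcal R(J,Z)\le\ell\lambda^{k-1}$, and (1) applies. ∎

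## 3 Skipping

We first show that skipping saves exactly one factor of $\lambda$ for our two chains. We then find how many factors must remain.

### 3.1 The Fugacity Exponent

**Property 3.** *Every bounding chain satisfies $\mathbf E\tau=n(1+\lambda)\mathbf ET$ and $\mathbf E\tau^{\mathcal O}\ge\mathbf ET$. For the exact chain and for Huber's chain, there is an integer $\theta\ge0$ such that*
$$\mathbf ET=\Theta(\lambda^\theta),\qquad \mathbf E\tau^{\mathcal O}=\Theta(\lambda^\theta),\qquad\mathbf E\tau=\Theta(\lambda^{\theta+1}).$$
*Moreover, $\mathbf E\tau_H^{\mathcal O}\le3n\,\mathbf ET_H+n$.*

*Proof.* The first identity is Wald's. If $T$ is almost surely finite, then
$$\mathbf E\tau^{\mathcal O}=\mathbf E\int_0^T(\text{total rate of the active letters at time }t)\,dt.\tag{2}$$
Every state visited before $T$ then has an active letter, so the integrand is at least $1$. If $T$ can be infinite, the inequality is trivial.

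Our two chains couple on reading all the removals in a row. So $\mathbf ET$ is finite, and it is a rational function of $\lambda$ by Property 1. Let $R$ count the removals up to time $T$, so that $\mathbf ER=n\mathbf ET$. The graph has two distinct maximal independent sets, and additions fix both. Hence $R\ge1$, and $\mathbf ET=\Theta(\lambda^\theta)$ for an integer $\theta\ge0$.

Each trajectory is changed by at most $n+2R$ letters, so $\tau^{\mathcal O}_*\le M(n+2R)$.

In Huber's chain a vertex has three levels: outside $U$, in $U\setminus B$, and in $B$. It starts in the middle one. An active addition raises it, and a removal lowers it by at most two. Thus $\tau^{\mathcal O}_H\le n+3R$. ∎

**Definition 2 (Fugacity exponent).** We write $\theta_*(G)$ and $\theta_H(G)$ for the integers given by Property 3.

### 3.2 CFTP with Oracle Skipping

We now check that $\theta_H$ also describes the backward sampler, Algorithm 3 of [19]. The comparison of forward and backward times in that paper assumes that passive letters become more likely over time. We do not need this assumption.

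Round $j$ of the algorithm produces a word $w^j$, and the algorithm stops at the first round $\nu$ whose word couples. We use two facts from [19, Properties 10 and 11].

- The word $w^j$ is distributed as the subsequence of active letters of a concatenation $u^j\cdots u^1$ of independent blocks. Block $u^i$ consists of i.i.d. letters, and its length equals $l\ge0$ with probability $2^{-i}(1-2^{-i})^l$.
- The sets $\mathcal I\circ w^j$ decrease with $j$. So $\nu>j$ if and only if $w^j$ does not couple.

Round $j$ draws between $|w^j|$ and $|w^j|+|w^{j-1}|$ letters, so we measure the cost by $W=\sum_{j\le\nu}|w^j|$. The algorithm also writes $\nu(\nu+1)/2$ block delimiters, which we do not count as events. By (3) below, their expected number is $O(\log^2\lambda)$.

**Property 4.** *With Huber's chain, $\mathbf EW=\Theta(\lambda^{\theta_H})$.*

*Proof.* Write $\theta=\theta_H$, $m=\mathbf E\tau$, $j_0=\lceil\log_2m\rceil$ and $x_j=2^j/\lambda$. Then $x_{j_0}=\Theta(\lambda^\theta)$.

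Block $i$ has fewer than $l$ letters with probability at most $l2^{-i}$. It therefore fails to couple with probability at most $m2^{-i}$. By independence, for $s\ge0$,
$$\mathbf P(\nu\ge j_0+s)\le2^{-s(s-1)/2}.\tag{3}$$

Let $R_j$ count the removals in $u^j\cdots u^1$. Given the length of this word, $R_j$ is binomial with success probability $1/(1+\lambda)$, so $\mathbf ER_j^2=O(x_j+x_j^2)$. No addition is active in the initial state, so the count in Property 3 gives $|w^j|\le(n+3)R_j$. By Cauchy–Schwarz and (3),
$$\mathbf EW\le(n+3)\sum_j\big(\mathbf ER_j^2\big)^{1/2}\,\mathbf P(\nu\ge j)^{1/2}=O(\lambda^\theta).$$

For the lower bound we may assume $\theta\ge1$. Cutting an i.i.d. sequence into blocks of length $l$ shows that $\mathbf P(\tau\le l)\le l/m$. Take $j=j_0-4$. The word $u^j\cdots u^1$ has mean length at most $m/4$, so $\mathbf P(\nu>j)\ge3/4$.

With probability at least $3/4$, this word has at least $2^{j-2}$ letters. Each letter is active with conditional probability at least $1/(n(1+\lambda))$. The number of active letters among the first $2^{j-2}$ of an i.i.d. sequence thus dominates a binomial variable with mean $\Theta(\lambda^\theta)$. So $W=\Omega(\lambda^\theta)$ with probability at least $1/2-o(1)$. ∎

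### 3.3 The Best Possible Exponent

For the next theorem, we allow $a_v$ and $r_v$ to have arbitrary positive rates $\alpha_v$ and $\rho_v$. The reversible weights become $\mu(I)=\prod_{v\in I}\alpha_v/\rho_v$. Let $t_{\rm rel}$ be the inverse of the spectral gap.

**Theorem 1.** *There is a constant $K_n$, depending only on $n$, such that for every $G$ and all positive rates,*
$$t_{\rm rel}\le\mathbf ET_*\le K_n\,t_{\rm rel}.$$

The idea is to change the rates by bounded factors so that one state carries most of the stationary mass. Any coupling of the modified dynamics must then meet quickly, and Property 1 carries this back to the original rates. The argument was suggested by Friedman's use of stationary weights for synchronizing automata [7].

*Proof.* Let $f$ be an eigenfunction for the spectral gap, with its maximum at $I$ and its minimum at $J$. The trajectories from these states satisfy
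$$e^{-t/t_{\rm rel}}\big(f(I)-f(J)\big)=\mathbf E\big[f(X_t^I)-f(X_t^J)\big]\le\big(f(I)-f(J)\big)\,\mathbf P(T_*>t).$$
Integrating over $t$ gives the lower bound.

Let $Z$ be a state of maximum weight. If $g(J)=1$ and $g(Z)=0$, then $\sum_I\mu(I)(g(I)-c)^2\ge\mu(J)/2$ for every constant $c$. The Poincaré inequality and Dirichlet's principle give
$$\mu(J)\,\mathcal R(J,Z)\le2t_{\rm rel}.\tag{4}$$
By (1), $t_{\rm hit}(Z)\le2Mt_{\rm rel}$.

Set $\kappa=4n$. Multiply $\alpha_v$ by $\kappa$ for $v\in Z$, and divide it by $\kappa$ for $v\notin Z$. Denote the modified quantities with primes. Then
$$\frac{\mu'(J)}{\mu'(Z)}=\kappa^{-|J\triangle Z|}\,\frac{\mu(J)}{\mu(Z)}\le\kappa^{-|J\triangle Z|},$$
so the new stationary law satisfies $\pi'(Z)\ge(1+1/\kappa)^{-n}>3/4$. By Property 1, $t'_{\rm hit}(Z)\le\kappa^{2M}t_{\rm hit}(Z)$.

Put $t=6t'_{\rm hit}(Z)$. From any initial state, the modified chain visits $Z$ by time $t$ with probability at least $5/6$. By the spectral decomposition, a reversible continuous-time chain started at $Z$ is at $Z$ with probability at least $\pi'(Z)$ at every time. So each modified trajectory is at $Z$ at time $t$ with probability at least $5/8$.

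Any two modified trajectories are therefore both at $Z$ at time $t$ with probability at least $1/4$. Repeating the argument, their mean meeting time is at most $4t$.

Two trajectories reading the same letters form a Markov chain with $M^2$ states. Each of its rates is a sum of letter rates, and has been changed by a factor in $[1/\kappa,\kappa]$. By Property 1, the mean meeting time under the original rates is at most $4t\kappa^{2M^2}$. Merging the trajectories one at a time gives
$$\mathbf ET_*\le24M\kappa^{2M^2+2M}\,t_{\rm hit}(Z).\tag{5}$$
Since $t_{\rm hit}(Z)\le2Mt_{\rm rel}$ and $M\le2^n$, the theorem follows. ∎

We now return to the rates $\lambda$ and $1$.

**Definition 3 (Energy barrier).** Let $Z$ be a maximum independent set. The *energy barrier* $\Gamma(G)$ is the least $k\ge1$ such that every independent set has a $k$-path to $Z$.

This does not depend on $Z$. Indeed, a $k$-path from another maximum independent set $Z'$ to $Z$ can be reversed and appended to any $k$-path ending at $Z$. The barrier is the classical critical depth that governs $t_{\rm rel}$ [10].

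**Theorem 2.** *Every bounding chain satisfies*
$$\mathbf E\tau^{\mathcal O}\ge\frac{\lambda^{\Gamma(G)-1}}{2nM},$$
*and the exact chain attains this exponent: $\theta_*(G)=\Gamma(G)-1$.*

*Proof.* Property 2 with $\ell=M$, together with (5), gives $\theta_*\le\Gamma-1$.

For the lower bound, Property 3 gives $\mathbf E\tau^{\mathcal O}\ge\mathbf ET\ge\mathbf ET_*$. If $\Gamma=1$, we use $\mathbf ET_*\ge1/n$. Otherwise choose $J$ with no $(\Gamma-1)$-path to $Z$, and let $\mathcal A$ be the set of states reached from $J$ by such paths.

Every transition leaving $\mathcal A$ is a removal from a set of size $|J|-\Gamma+1$, and there are at most $nM$ of them. These transitions separate $J$ from $Z$, so $\mu(J)\mathcal R(J,Z)\ge\lambda^{\Gamma-1}/(nM)$. Now apply (4) and $\mathbf ET_*\ge t_{\rm rel}$. ∎

**Corollary 1.** *If $G$ is chordal, then $\theta_*(G)=0$.*

*Proof.* Repeatedly choose a vertex $v_i$ whose neighbourhood in the remaining graph is a clique, and delete it with its neighbours. An independent set containing $v_1,\dots,v_{i-1}$ contains at most one neighbour of $v_i$. Remove that neighbour, if there is one, and add $v_i$. This gives a $1$-path from any $J$ to $Z=\{v_1,v_2,\dots\}$. It also shows that $|Z|\ge|J|$, so $Z$ is maximum and $\Gamma=1$. ∎

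## 4 Huber's Bounding Chain

The exact chain may hold exponentially many independent sets, whereas Huber's chain stores two sets of vertices. We now study the price of this economy.

### 4.1 Leaf removal

*Leaf removal* repeatedly chooses a vertex of degree at most one and deletes it, together with its neighbour if it has one. The graph that remains is the *core* [12]. It is either empty or of minimum degree at least two.

**Property 5.** *If $S\subseteq V$ and $G-S$ has an empty core, then*
$$\mathbf E\tau^{\mathcal O}_H\le4n^22^n\lambda^{|S|}.$$

*Proof.* Let $v_1,\dots,v_p$ be the vertices chosen by leaf removal in $G-S$. Let $h_i$ be the neighbour deleted with $v_i$, when there is one. Every neighbour of $v_i$ in $G$ lies in $S$ or is some $h_j$ with $j\le i$. In particular, $Z=\{v_1,\dots,v_p\}$ is independent.

Let $F$ be the bipartite graph on $V$ formed by the edges of $G$ that meet $Z$. Run Glauber dynamics $Y$ on $F$, starting from $V\setminus Z$ and reading the same letters as Huber's chain on $G$. We claim that at all times
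$$Y\cap Z\subseteq B\qquad\text{and}\qquad U\setminus Z\subseteq Y.\tag{6}$$
This holds initially and is preserved by removals. For additions there are two cases.

- If $v\in Z$ enters $Y$, it has no neighbour in $Y$. By (6) it has none in $U$, so $v\in B$ after the update.
- If $v\notin Z$ enters $U$, it has no neighbour in $B$. By (6) it has no $F$-neighbour in $Y$, so $v\in Y$ after the update.

When $Y=Z$, (6) gives $Z\subseteq B\subseteq U\subseteq Z$. So $T_H$ is at most the time at which $Y$ hits $Z$.

Now take any independent set $J$ of $F$. First remove its vertices in $S$. Then, for $i=1,\dots,p$, remove $h_i$ if it is present and add $v_i$ if it is absent. These additions are allowed, and each removal of an $h_i$ is followed at once by an addition. We obtain an $(|S|+1)$-path to $Z$ with at most $n$ steps.

Property 2, applied to $F$, gives $\mathbf ET_H\le n2^n\lambda^{|S|}$. Property 3 concludes the proof. ∎

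The obstruction to coupling is a set in which no vertex of the graph has exactly one neighbour. Such sets are analogous to the stopping sets of iterative decoding [5].

**Property 6.** *Let $d\ge2$. Suppose that $Q\subseteq V$ spans an edge, and that every vertex of $N(Q)$ has at least $d$ neighbours in $Q$. Then*
$$\mathbf E\tau_H^{\mathcal O}\ge\frac{|Q|}{2dn}(1+\lambda)^{d-1}.$$

Here $N(Q)$ is the set of all vertices with a neighbour in $Q$, including those in $Q$.

*Proof.* Call $v\in Q$ *off* if its most recent letter is $r_v$, and *on* otherwise. All vertices of $Q$ start on. At any given time they are off independently, each with probability at most $1/(1+\lambda)$.

For each $u\in N(Q)$, fix a set $Q_u$ of $d$ neighbours of $u$ in $Q$. Let $\sigma$ be the first time at which some $Q_u$ is entirely off.

We claim that, before $\sigma$, the set $B\cap N(Q)$ is empty and $U\cap Q$ consists exactly of the vertices that are on. This follows by induction on the letters. An addition at $v\in Q$ puts $v$ in $U$, because $N(v)\subseteq N(Q)$ misses $B$. An addition at $u\in N(Q)$ does not put $u$ in $B$, because $Q_u$ meets $U$.

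Since $Q$ spans an edge, there is a vertex $u\in Q\cap N(Q)$. Then $Q_u\subseteq N(Q)$, so before $\sigma$ the set $Q_u$ contains a vertex of $U\setminus B$. Hence $T_H\ge\sigma$. Before $\sigma$, each vertex of $Q$ also has an active letter, so (2) gives $\mathbf E\tau_H^{\mathcal O}\ge|Q|\,\mathbf E\sigma$.

At time $\sigma$, a removal occurs at one vertex of some $Q_u$ while the other $d-1$ are off. The expected number of such removals by time $t$ is at most $\beta t$, where $\beta=nd(1+\lambda)^{1-d}$. Therefore
$$\mathbf E\sigma\ge\int_0^{1/\beta}(1-\beta t)\,dt=\frac1{2\beta}.\qquad∎$$

**Theorem 3.** *We have $\theta_H(G)=0$ if and only if the core of $G$ is empty. More precisely, for all $\lambda\ge1$:*

- *if the core is empty, then $\mathbf E\tau_H^{\mathcal O}\le4n^22^n$;*
- *otherwise, $\mathbf E\tau_H^{\mathcal O}\ge\lambda/(2n)$.*

*Likewise, the expected cost $\mathbf EW$ of the backward algorithm is $O(1)$ in the first case and $\Omega(\lambda)$ in the second.*

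*Proof.* The first case is Property 5 with $S=\emptyset$.

Suppose that the core is not empty, and let $Q$ be its vertex set. It spans an edge, and no vertex of the core has exactly one neighbour in $Q$. We undo the leaf removals in reverse order, enlarging $Q$ so that no vertex of the current graph has exactly one neighbour in it.

Restoring an isolated vertex requires no change. When we restore a leaf $v$ and its neighbour $h$, we leave $h$ outside $Q$. We put $v$ in $Q$ precisely when $h$ has exactly one neighbour in the current $Q$. Then $v$ has no neighbour in $Q$, and $h$ has none or at least two. The other counts are unchanged, since $h$ is the only neighbour of $v$ in the current graph.

The final set $Q$ satisfies the hypothesis of Property 6 with $d=2$, which gives the second case. The statement about $W$ follows from Property 4. ∎

Properties 5 and 6 often match. They give $\theta_H=1$ for cycles, $\theta_H=n-2$ for the complete graph on $n$ vertices, and $\theta_H=d-1$ for $K_{d,d}$.

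The exponential dependence on $n$ in Theorem 3 cannot be avoided. Take a clique $h_1,\dots,h_m$ and attach a leaf $v_i$ to each $h_i$. The core is empty. While at least two clique vertices are in $U$, none enters $B$ and the chain has not coupled. During this period, the pairs $(\mathbf 1_{h_i\in U},\mathbf 1_{v_i\in B})$ follow independent Glauber dynamics on an edge, started with $h_i$ occupied. In each of these dynamics, $h_i$ is occupied with probability at least $\lambda/(1+2\lambda)\ge1/3$ at all times. Counting removals as in Property 6, with $\beta=m^2(2/3)^{m-2}$, gives
$$\mathbf E\tau_H^{\mathcal O}\ge\frac{(3/2)^{m-2}}{2m^2}\qquad\text{for every }\lambda\ge1.$$

### 4.2 Bipartite graphs

**Corollary 2.** *If $G$ is bipartite, then $\theta_H(G)=\Gamma(G)-1$.*

*Proof.* We use the standard monotone structure of this case [18]. Let $V_1,V_2$ be the two sides. By the update rules, $(U\cap V_1)\cup(B\cap V_2)$ is the trajectory started at $V_1$, and $(B\cap V_1)\cup(U\cap V_2)$ is the trajectory started at $V_2$. They agree exactly when $B=U$. So $T_H=T_*$, and Theorem 2 applies. ∎

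Although $\theta_H=0$ is easy to test, the exponent itself is hard to compute. The *doubled graph* $F^{[2]}$ of a graph $F$ [9] has two vertices $u',u''$ for each vertex $u$ of $F$. It has an edge $u'v''$ whenever $u=v$ or $uv$ is an edge of $F$. Close relations between reconfiguration barriers and width parameters are known [3, 14], and we include a proof of the one we need.

**Property 7.** *If $F$ has an edge, then $\theta_H(F^{[2]})$ equals the pathwidth of $F$. In particular, computing $\theta_H$ is NP-hard on bipartite graphs.*

*Proof.* Let $p$ be the pathwidth. The two sides $V'$ and $V''$ of $F^{[2]}$ are maximum independent sets, since the edges $u'u''$ form a perfect matching. By Corollary 2, we must show that $\Gamma=p+1$.

Start from any independent set and scan a path decomposition of width $p$. When $u$ enters the bag, remove $u'$ if it is present. When $u$ leaves, add $u''$ if it is absent. This is allowed because every neighbour of $u$ has already entered. Only the pairs $\{u',u''\}$ with $u$ in the current bag can have lost an element. We obtain a $(p+1)$-path to $V''$.

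For the converse we use node searching. Searchers are placed on and removed from vertices. An edge is cleared when both its ends are guarded, and is recontaminated if an unguarded path joins it to an uncleared edge. Clearing all edges of $F$ requires $p+1$ searchers [13].

Given a $k$-path from $V'$ to $V''$, guard $u$ whenever neither $u'$ nor $u''$ is present. This uses at most $k$ searchers. Call an edge $uv$ *safe* if $u'$ and $v'$ are both absent. If $uv$ becomes safe through the removal of $u'$, then $u''$ and $v''$ are absent too, so both ends are guarded. At an unguarded vertex, either all incident edges are safe or none is. Hence safe edges are always clear. At the end every edge is safe, so $k\ge p+1$. ∎

### 4.3 Chain of triangles

Corollary 2 fails for non-bipartite graphs, even of maximum degree three. Let $G_k$ consist of $k$ triangles $\Delta_i=\{x_i,y_i,z_i\}$, joined by the edges $z_ix_{i+1}$.

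**Property 8.** *We have $\theta_*(G_k)=0$ and $\theta_H(G_k)=k=n/3$.*

*Proof.* The graph is chordal, so $\theta_*=0$. Deleting the $y_i$ leaves a path, so $\theta_H\le k$ by Property 5.

For the lower bound, consider only active letters. Call a state *stable* if no addition is active. Call a removal *costly* if it is made in an unstable state. Each step is costly with probability at most $n/\lambda$, and every other active letter has probability at least $1/(2n)$.

*Coupling requires $k$ costly removals.* Define $\varphi=\sum_i\varphi_i$ by
$$\varphi_i=\begin{cases}1&\text{if }\Delta_i\cap B\ne\emptyset,\\ \min(2,|\Delta_i\setminus U|)&\text{otherwise.}\end{cases}$$
A removal raises $\varphi$ by at most one and leads to an unstable state. An active addition lowers $\varphi$ by one, unless it puts a vertex in $U\setminus B$ in a triangle that missed $U$. In that case $\varphi$ is unchanged, the vertex is $x_i$ or $z_i$, and $a_{y_i}$ is active afterwards.

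Thus every step into a stable state lowers $\varphi$. Between consecutive stable states, $\varphi$ therefore rises by at most the number of costly removals. The initial state is stable, with $\varphi=0$. In a stable coupled state every triangle meets $B$, so $\varphi=k$.

*Progress can be undone without costly removals.* Any state can be made stable by additions. In a stable state, a triangle that misses $B$ has $y_i$ and at least one other vertex in $U$. Call such a triangle *open*. It stays open as long as none of its vertices is removed. If no triangle is open, the state is coupled. If all are open, it is the initial state.

Otherwise some open triangle is next to one that meets $B$. By symmetry, say these are $\Delta_i$ and $\Delta_{i+1}$. Remove the vertex of $B\cap\Delta_{i+1}$, add $y_{i+1}$, and stabilize. Now $z_i$ has no neighbour in $B$, so $z_i\in U\setminus B$. Remove $y_{i+1}$, add $x_{i+1}$, add $y_{i+1}$, and stabilize. This opens $\Delta_{i+1}$ without a costly removal.

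*Conclusion.* Call an *excursion* a run from the initial state until the chain returns there or reaches a stable coupled state. By the previous step, from any state the excursion can be ended by a bounded number of non-costly letters. Its expected remaining length is thus at most a constant $L$ independent of $\lambda$.

From any state, the probability of a further costly removal in the current excursion is then at most $nL/\lambda$. By the strong Markov property, an excursion ends in a coupled state with probability at most $(nL/\lambda)^k$. A coupled chain never returns to the initial state, so $\mathbf E\tau_H^{\mathcal O}\ge(\lambda/(nL))^k$. ∎

### 4.4 Star graph and Barabási–Albert model

We finish with the two examples of [19].

**Star graph.** Every forest has an empty core. By Theorem 3, the boundedness in $\lambda$ proved in [19] for stars holds for all trees, although our dependence on $n$ is much weaker than the linear bound obtained there.

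**Barabási–Albert model.** In the version of this model [1] used in [19], one starts from a clique on five vertices and joins each new vertex to two earlier ones, which we take to be distinct. The minimum degree is at least two. Property 6 with $Q=V$ gives, for every realization,
$$\mathbf E\tau_H^{\mathcal O}\ge\frac{1+\lambda}{4}.$$
By Property 4, the backward algorithm also generates $\Omega(\lambda)$ events on average.

This is consistent with the simulations in [19]. They stop at $\lambda=100$, where our bound is about $25$ and the measured counts are around $10^4$. The insensitivity seen there is a feature of that range of $\lambda$.

## 5 Conclusions

For the exact chain and for Huber's chain, oracle skipping saves exactly one power of the fugacity. With Huber's chain, this removes the dependence on $\lambda$ precisely on the graphs with an empty Karp–Sipser core. Over all bounding chains, the best exponent is $\Gamma(G)-1$.

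Two questions remain open. For non-bipartite graphs with a nonempty core, we have bounds on $\theta_H$ but no general combinatorial formula. We also do not know whether the constant in Theorem 1 can be made singly exponential in $n$.
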